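\documentclass[pra,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Vrel}{V^{\mathrm{rel}}}
\newcommand{\VF}{V^{\mathrm{F}}}

\begin{document}

\title{Optimal stochastic trace estimation using batched mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider estimating the trace of an $n\times n$ matrix $A$ from $k$ values of the form $x^\dagger Ax$. The mutually unbiased bases estimator spends about $2\log_2 n$ random bits on each value. We show that for positive semi-definite $A$ its worst case relative variance can be divided by $k$ while the total number of random bits \emph{falls} by $\log_2 k$. When $k$ is a power of two and $n$ is a power of $k$, an explicit partition of the same $n(n+1)$ probing vectors into batches of size $k$ attains exactly the least worst case relative variance of any linear unbiased estimator. For all $k\le n/2$, we prove that $2\log_2 n-\log_2 k+O_\epsilon(1)$ bits are necessary and sufficient for such an estimator to reach relative variance $(1+\epsilon)/k$. If variance is measured against $\Tr(A^2)$ instead, the asymptotically optimal variance costs $2\log_2 n+o(1)$ bits, in every dimension and for every $k=o(n)$.
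\end{abstract}

\maketitle

\section{Introduction}

Log determinants, densities of states and subgraph counts can all be written as traces of matrices which are too expensive to form, but whose quadratic forms can be evaluated. Following Girard \cite{girard} and Hutchinson \cite{hutchinson}, such traces are estimated by averaging $x^\dagger Ax$ over $k$ random probing vectors. Two standard measures of an estimator are its variance and the number of random bits it consumes \cite{avron}.

Fitzsimons, Osborne, Roberts and Fitzsimons \cite{forf} proposed drawing $x$ from a complete set of mutually unbiased bases (MUBs). They proved that in prime power dimension $n$ one sample, drawn from $n(n+1)$ possibilities, has variance
\begin{equation}\label{eq:mub}
V_{\rm MUBs}(A)=\frac{n}{n+1}\Tr(A^2)-\frac{1}{n+1}\Tr(A)^2 .
\end{equation}
For positive semi-definite $A$ this can be as large as $\frac{n-1}{n+1}\Tr(A)^2$, so an accurate estimate needs many samples. Taking $k$ independent samples costs about $2k\log_2 n$ bits, and pairwise independence \cite{chor} reduces this to about $4\log_2n$.

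Several other results bear on this cost. Wimmer, Wu and Zhang \cite{wwz} showed, over the reals, that $k$ uniformly random orthonormal probes give the best linear unbiased estimator. Grassmannian 2-designs reproduce the variance of such probes with finitely many outcomes, and can be built from MUBs and block designs \cite{zauner,bodmann}. Spectral sparsification \cite{bss} approximates a given covariance within $1+\epsilon$, here with $O(n^2/\epsilon^2)$ outcomes. For one query, the weighted designs of Jasper and Mixon \cite{jasper} achieve Eq.~\eqref{eq:mub} in every dimension with $(1+o(1))n^2$ outcomes. All of these methods control the variance in terms of $\Tr(A^2)$. As we show below, this prevents them from reaching variance of order $1/k$ with fewer than $2\log_2n-O(1)$ bits.

In this work we pass that barrier for the variance relative to $\Tr(A)^2$, which is the quantity governing relative error. Our main construction groups the MUB vectors into $n(n+1)/k$ batches, in such a way that one random batch is exactly as good in the worst case as $k$ uniformly random orthonormal probes. The batches form a complex tight 2-fusion frame in the sense of Bachoc and Ehler \cite{bachoc}, who observed that this is a weaker requirement than being a design. We are not aware of an earlier family of this size with unbounded $k$. A second construction extends the saving to all $n$ and $k$, and a third settles the problem for $\Tr(A^2)$ asymptotically. Each comes with a matching lower bound. We treat linear, non-adaptive, unbiased estimators, a class containing all those compared in Ref.~\cite{forf}. Our lower bounds do not apply to methods which use whole matrix--vector products \cite{hutchpp}, or to guarantees weaker than a variance bound, such as those given by embeddings into $\ell_1$ \cite{indyk}.

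Section~\ref{sec:mub} recalls a construction of MUBs and proves the identity on which batching depends. Section~\ref{sec:est} introduces the estimators, states the results and analyses each estimator in turn. Section~\ref{sec:num} evaluates the bounds in a few concrete cases.

\section{Mutually Unbiased Bases}\label{sec:mub}

Orthonormal bases of $\C^n$ are mutually unbiased if $|u^\dagger v|^2=1/n$ whenever $u$ and $v$ come from different bases. There are $n+1$ such bases when $n$ is a prime power \cite{wootters}. We use their description by commuting Pauli operators \cite{bbrv}.

Let $n$ be a power of two, let $F=\F_n$, and let $\psi(t)=(-1)^{\tr_{F/\F_2}(t)}$. Index the standard basis of $\C^n$ by $F$. For $w=(h,z)$ and $w'=(h',z')$ in $F^2$ put
\[
U_we_t=\psi(zt)\,e_{t+h},\qquad [w,w']=hz'+h'z .
\]
Direct calculation gives
\begin{equation}\label{eq:pauli}
U_wU_{w'}=\pm U_{w+w'},\qquad U_wU_{w'}=\psi([w,w'])\,U_{w'}U_w,\qquad \Tr(U_w^\dagger U_{w'})=n\,\delta_{ww'}.
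\end{equation}
The $U_w$ are therefore an orthogonal basis for the $n\times n$ matrices, and
\begin{equation}\label{eq:parseval}
\Tr(B^\dagger C)=\frac1n\sum_{w}\overline{\Tr(U_wB)}\,\Tr(U_wC).
\end{equation}

The $n+1$ lines through the origin partition the non-zero points of $F^2$. On any such line $L$ the operators $U_w$ commute. Choose a common unit eigenvector $x_L$ and set $\tilde U_w=U_w/(x_L^\dagger U_wx_L)$ for $w\in L$. Then $\tilde U_w\tilde U_{w'}=\tilde U_{w+w'}$ on $L$, since the two sides are proportional and both fix $x_L$. Hence, for an additive subgroup $S\subseteq L$ and a character $\chi:S\to\{\pm1\}$,
\begin{equation}\label{eq:proj}
P_{S,\chi}=\frac1{|S|}\sum_{w\in S}\chi(w)\,\tilde U_w
\end{equation}
is an orthogonal projector of rank $n/|S|$, and these projectors sum to $I$ as $\chi$ varies. The choice $S=L$ defines an orthonormal basis $B_L$. These bases are mutually unbiased, because $\Tr(P_{L,\chi}P_{L',\chi'})=1/n$ for $L\ne L'$. For smaller $S$, the projector $P_{S,\chi}$ is the sum of the $P_{L,\chi'}$ over all extensions $\chi'$ of $\chi$. A subgroup of index $k$ thus divides $B_L$ into batches of $k$ vectors.

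We must choose one subgroup in each line. Suppose that $F$ has a subfield $K$ with $k$ elements. Fix $\delta\in F$ with $\psi(\delta)=-1$ and define
\[
Q(h,z)=h^2+hz+\delta z^2,\qquad Z=\{w\in F^2:\tr_{F/K}Q(w)=0\},\qquad S_L=Z\cap L .
\]
The form $Q$ vanishes only at the origin, since $\psi(t^2+t)=1$ for all $t$. It also satisfies $Q(w+w')=Q(w)+Q(w')+[w,w']$ and $Q(tw)=t^2Q(w)$. So $Q$ restricts to an additive bijection from each line onto $F$, and $S_L$ is a subgroup of index $k$ in $L$.

This geometry is classical: $Z$ is a maximal arc of Denniston \cite{denniston}, and the $S_L$ form a spread of an elliptic quadric \cite{dye}. Joint eigenspaces of commuting Pauli operators were used for Grassmannian packings in Ref.~\cite{chrss}. The property we need is that every pure state gives $Z$ exactly the same weight.

\begin{lemma}\label{lem:key}
For every unit vector $v\in\C^n$, $\ \sum_{w\in Z}|v^\dagger U_wv|^2=n/k$.
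\end{lemma}

\begin{proof}
Write $p(w)=|v^\dagger U_wv|^2$. Taking $B=vv^\dagger$ and $C=U_yBU_y^\dagger$ in Eq.~\eqref{eq:parseval} gives the known self-duality of $p$ (see, for example, Ref.~\cite{gnw}),
\begin{equation}\label{eq:dual}
p(y)=\frac1n\sum_w p(w)\,\psi([w,y]).
\end{equation}
For $\lambda\in F$ let $g(\lambda)=\sum_y p(y)\psi(\lambda Q(y))$. The case $y=0$ of Eq.~\eqref{eq:dual} shows that $g(0)=n$.

Let $\lambda\neq0$. The non-zero points of each line contribute $-1$ to $\sum_y\psi(\lambda Q(y))$, so this sum equals $1-(n+1)=-n$. Since $\lambda Q(y+w/\lambda)=\lambda Q(y)+[w,y]+Q(w)/\lambda$, it follows that
\[
\sum_y\psi\big(\lambda Q(y)+[w,y]\big)=-n\,\psi\big(Q(w)/\lambda\big).
\]
Substituting Eq.~\eqref{eq:dual} into the definition of $g$ now gives $g(\lambda)=-g(1/\lambda)$. Inversion permutes the non-zero elements of $K$, so the values of $g$ on these elements sum to zero. Finally, $\frac1k\sum_{\lambda\in K}\psi(\lambda Q(w))$ is the indicator function of $Z$. Hence $\sum_{w\in Z}p(w)=\frac1k\sum_{\lambda\in K}g(\lambda)=n/k$.
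\end{proof}

\section{Trace Estimators}\label{sec:est}

Let $A$ be Hermitian. By an \emph{estimator with $k$ queries and $N$ outcomes} we mean a procedure which draws one of $N$ outcomes at random and returns $\sum_{l=1}^kc_l\,x_l^\dagger Ax_l$, where the vectors $x_l$ and the real weights $c_l$ depend only on the outcome. We require the mean to be $\Tr(A)$ for every $A$. Equivalently, the estimate is $\Tr(WA)$ for a random Hermitian matrix $W$ of rank at most $k$ with $E(W)=I$. As in Ref.~\cite{forf}, we count $R=\log_2N$ random bits.

Write $V(A)$ for the variance. We consider two worst cases over non-zero $A$,
\[
\Vrel=\max_{A\succeq0}\frac{V(A)}{\Tr(A)^2},\qquad \VF=\max_{A}\frac{V(A)}{\Tr(A^2)}.
\]
The function $V(A)^{1/2}$ is a seminorm. Applying the triangle inequality to a spectral decomposition of $A$ therefore gives
\begin{equation}\label{eq:rankone}
\Vrel=\max_{\|v\|=1}V(vv^\dagger).
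\end{equation}
The same argument bounds $V(A)$ by $\Vrel$ times the squared trace norm when $A$ is indefinite.

We study three strategies, each with equally likely outcomes:
\begin{itemize}
\item \textbf{Batched MUBs estimator:} Fix $b$ of the lines of Section~\ref{sec:mub}. Choose one of them, $L$, and a character $\chi$ of $S_L$ at random. Query the $k$ vectors of $B_L$ in the corresponding batch, so that $W=\frac nkP_{S_L,\chi}$.
\item \textbf{Block estimator:} Divide the coordinates into blocks. Read $k$ probes from a fixed table, and multiply each block by a random phase.
\item \textbf{Multiplier estimator:} Index the coordinates by a multiplicative subgroup of a prime field. Each probe is the product of a multiplicative and an additive character, and the frequencies of the additive characters run over a random coset of a second multiplicative subgroup.
\end{itemize}
Our results are as follows, and Table~\ref{tab} compares them with earlier methods.

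\begin{theorem}[Lower bounds]\label{thm:lower}
Every estimator with $k<n$ queries and $N$ outcomes satisfies
\[
\Vrel\ge\max\left\{\frac{n-k}{k(n+1)},\ \frac{(n-k)^2}{k^2(N-1)}\right\},\qquad
\VF\ge\frac{n(n-k)}{k\min\{n^2,N-1\}}.
\]
\end{theorem}

\begin{theorem}[Batched MUBs]\label{thm:batch}
Let $k\geq2$ be a power of two and let $n=k^d$ with $d\ge2$ an integer. For $1\le b\le n+1$, the batched MUBs estimator has $bn/k$ outcomes and $\Vrel\le\frac{n-k}{kb}$. For $b=n+1$ it has
\[
N=\frac{n(n+1)}{k},\qquad \Vrel=\frac{n-k}{k(n+1)},
\]
and $V(A)\le V_{\rm MUBs}(A)$ for every Hermitian $A$.
\end{theorem}

By Theorem~\ref{thm:lower} this value of $\Vrel$ cannot be lowered, and any estimator attaining it has at least $n(n+1)/k-n$ outcomes. For every smaller $b$, the variance is within a factor $(1-k/n)^{-1}$ of the least possible with $bn/k$ outcomes. The choice $b=n$ uses exactly $2\log_2n-\log_2k$ fair coin flips and gives $\Vrel\le1/k-1/n$.

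\begin{theorem}[All $n$ and $k$]\label{thm:block}
For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, for all $1\le k\le n$, some estimator with $k$ queries has $\Vrel\le(1+\epsilon)/k$ and uses at most $2\log_2n-\log_2k+C_\epsilon$ fair coin flips. For fixed $\epsilon$ it can be constructed deterministically in time $(2^kn)^{O(1)}$.
\end{theorem}

For $k\le n/2$, Theorem~\ref{thm:lower} shows that $\Vrel\le2/k$ requires $R\ge2\log_2n-\log_2k-3$. The number of bits is thus determined up to an additive constant. The time bound is polynomial only for $k=O(\log n)$. We do not have a polynomial time construction for general larger $k$.

\begin{theorem}[Variance against $\Tr(A^2)$]\label{thm:mult}
As $n\to\infty$, uniformly in $1\le k\le n$, there is an explicit estimator with at most $k$ queries and $(1+o(1))n^2$ outcomes such that, for every Hermitian $A$,
\[
V(A)\le\frac{1+o(1)}{k}\Big(\Tr(A^2)-\sum_iA_{ii}^2\Big).
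\]
\end{theorem}

For $k=o(n)$, Theorem~\ref{thm:lower} shows that the leading constant in the variance cannot be reduced, and that this variance requires $(1-o(1))n^2$ outcomes.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & $\Vrel$ & $\VF$ & $R$\\ \hline
Independent MUBs samples \cite{forf} & $\frac{n-1}{k(n+1)}$ & $\frac{n}{k(n+1)}$ & $k\log_2(n^2+n)$\\
Random orthonormal probes \cite{wwz} & $\frac{n-k}{k(n+1)}$ & $\frac{n(n-k)}{k(n^2-1)}$ & $\infty$\\
Grassmannian 2-designs \cite{zauner,bodmann} & $\frac{n-k}{k(n+1)}$ & $\frac{n(n-k)}{k(n^2-1)}$ & at least $2\log_2n$\\ \hline
Batched MUBs ($n=k^d$, $k$ a power of two) & $\frac{n-k}{k(n+1)}$ & $\le\frac{n}{n+1}$ & $\log_2(n^2+n)-\log_2k$\\
Block (all $n,k$) & $\le\frac{1+\epsilon}{k}$ & -- & $2\log_2n-\log_2k+O_\epsilon(1)$\\
Multiplier (all $n,k$) & $\le\frac{1+o(1)}{k}$ & $\le\frac{1+o(1)}{k}$ & $2\log_2n+o(1)$\\ \hline
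\end{tabular}
\caption{Worst case variances and total number of random bits for $k$ complex queries.}\label{tab}
\end{table}

\subsection{Analysis of an arbitrary estimator}

We begin with Theorem~\ref{thm:lower}. The rank condition gives $\Tr(W^2)\ge\Tr(W)^2/k$, and unbiasedness gives $E(\Tr(W)^2)\ge n^2$.

For a uniformly random unit vector $v\in\C^n$, the average of $(v^\dagger Wv)^2$ over $v$ is $(\Tr(W)^2+\Tr(W^2))/(n(n+1))$. The average of $V(vv^\dagger)$ is therefore at least
\[
\frac{n^2(1+1/k)}{n(n+1)}-1=\frac{n-k}{k(n+1)},
\]
which is the first bound on $\Vrel$. This step does not need $N$ to be finite.

Next, suppose outcome $j$ has probability $\pi_j$ and matrix $W_j$. Let $\lambda_j$ be the largest eigenvalue of $W_j$, with unit eigenvector $v_j$. As $W_j$ has rank at most $k<n$, we have $\lambda_j\geq0$ and $\Tr(W_j)\le k\lambda_j$. The covariance of $v_j^\dagger Wv_j$ with the indicator of outcome $j$ is $\pi_j(\lambda_j-1)$. Two uses of the Cauchy--Schwarz inequality then give
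\[
\frac nk-1\le\sum_j\pi_j(\lambda_j-1)\le\sum_j\sqrt{\Vrel\,\pi_j(1-\pi_j)}\le\sqrt{\Vrel\,(N-1)},
\]
which is the second bound.

Finally, $V(A)=\sum_j\pi_j\big(\Tr[(W_j-I)A]\big)^2$ is a positive semi-definite quadratic form on the $n^2$-dimensional real space of Hermitian matrices. Its rank is at most $\min\{n^2,N-1\}$, because $\sum_j\pi_j(W_j-I)=0$. Its trace is $E(\Tr(W^2))-n\ge n(n-k)/k$. Its largest eigenvalue, which is $\VF$, is at least its trace divided by its rank. \qed

\subsection{Analysis of the batched MUBs estimator}

We now prove Theorem~\ref{thm:batch}. Since $|S_L|=n/k$, there are $bn/k$ outcomes, and by Eq.~\eqref{eq:proj} the estimate is
\[
\Tr(WA)=\Tr(A)+\sum_{w\in S_L\setminus\{0\}}\chi(w)\,\Tr(\tilde U_wA).
\]
For fixed $L$, the signs $\chi(w)$ with $w\neq0$ have mean zero and are uncorrelated. The estimator is therefore unbiased, and
\begin{equation}\label{eq:batchvar}
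V(A)=\frac1b\sum_L\ \sum_{w\in S_L\setminus\{0\}}|\Tr(U_wA)|^2\le\frac1b\sum_{w\in Z\setminus\{0\}}|\Tr(U_wA)|^2,
\end{equation}
where $L$ runs over the $b$ chosen lines. Equality holds when $b=n+1$.

For $A=vv^\dagger$ with $\|v\|=1$, Lemma~\ref{lem:key} shows that the last sum is $n/k-1$. Together with Eq.~\eqref{eq:rankone}, this proves both statements about $\Vrel$. For general $A$, extend the sum to all $w\ne0$. By Eq.~\eqref{eq:parseval} it becomes $n\Tr(A^2)-\Tr(A)^2$, and division by $b=n+1$ gives Eq.~\eqref{eq:mub}. \qed

\subsection{Analysis of the block estimator}

To prove Theorem~\ref{thm:block} we replace the algebra by a net argument, of the kind used to find Euclidean sections of normed spaces \cite{flm}. We apply it only to pairs of short blocks, so that it can be derandomised. The idea of confining a random construction to a small dimension appears in a related setting in Ref.~\cite{indykszarek}.

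The blocks are joined using a Sidon set. Given $s$, choose a prime $p$ with $s\le p\le2s$. The $s$ integers $2pi+(i^2\bmod p)$ with $0\le i<s$ lie in $[0,2p^2)$ and have distinct non-zero differences \cite{erdos}. Call them $a_1,\dots,a_s$. Let $D\le32s^2$ be the least power of two with $D\geq4p^2$, draw $r$ uniformly from $\mathbb Z_D$, and put $\phi_i=e^{2\pi\mathrm i\,ra_i/D}$. Then
\begin{equation}\label{eq:sidon}
\text{the random variables $1$ and $\phi_i\overline{\phi_j}$ $(i\ne j)$ are orthonormal.}
\end{equation}

This already deals with bounded $k$. Take $s=nk$, cut $(\phi_i)$ into $k$ probes of length $n$, and average the $k$ queries. By Eq.~\eqref{eq:sidon} this estimator is unbiased with variance $\frac1k\sum_{i\ne j}|A_{ij}|^2$, so $\Vrel\le1/k$. It has at most $32k^3\cdot n^2/k$ outcomes. We may therefore assume that $k$ exceeds a constant depending on $\epsilon$.

Set $m=\max\{k,\lceil\log_2n\rceil\}$ and $s=\lceil n/m\rceil$, and pad $A$ with zeros to dimension $sm\le2n$. A \emph{table} of length $T$ consists of $m\times k$ matrices $X_i(t)$, for $1\le i\le s$ and $1\le t\le T$, with entries in $k^{-1/2}\{\pm1,\pm\mathrm i\}$. Put $G_{ij}(t)=X_i(t)X_j(t)^\dagger-\delta_{ij}I$. For indices $i,j$ and vectors $u_1,\dots,u_4$ in the unit ball of $\C^m$, consider the quantities
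\begin{equation}\label{eq:Y}
Y_t=k\,(u_1^\dagger G_{ii}(t)u_2)(u_3^\dagger G_{jj}(t)u_4)\qquad\text{or}\qquad
Y_t=k\,(u_1^\dagger G_{ij}(t)u_2)(u_3^\dagger G_{ji}(t)u_4).
\end{equation}
Let $E_0$ denote expectation over a table with independent uniform entries.

\begin{lemma}\label{lem:table}
For each $\eta\in(0,1]$ there is a constant $H\geq1$ with the following property. If $Hm^2/k\le T<2Hm^2/k$, then some table satisfies $|\frac1T\sum_tY_t-E_0(Y_1)|\le\eta$ for every choice in Eq.~\eqref{eq:Y}. Such a table can be found deterministically in time $2^{O(m)}$.
\end{lemma}

\begin{proof}
Below, $c,C_1,C_2$ are positive absolute constants.

\emph{Reduction to finitely many tests.} Let $\mathcal N$ consist of the vectors in the unit ball whose coordinates lie in $\ell^{-1}\mathbb Z[\mathrm i]$, where $\ell=\lceil8\sqrt{2m}\rceil$. Rounding towards zero moves any point of the ball into $\mathcal N$, by a distance of at most $1/8$. Comparing volumes gives $|\mathcal N|\le(9\ell/8)^{2m}\pi^m/m!=e^{O(m)}$. The deviation in the lemma is real-linear in each of $u_1,\dots,u_4$. Replacing these vectors one at a time shows that its largest modulus on the ball is at most twice its largest modulus on $\mathcal N^4$.

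A \emph{test} consists of a choice in Eq.~\eqref{eq:Y} with vectors from $\mathcal N$, together with a phase $\zeta\in\{\pm1,\pm\mathrm i\}$. Put $y_t=\operatorname{Re}(\zeta Y_t)$ and $\mu=E_0(y_1)$. The table \emph{passes} the test if $\sum_t(y_t-\mu)\le\eta T/4$. It suffices to pass all tests. There are at most $e^{C_1m}$ of them, since $s\le2^m$.

\emph{Tails.} For a random table, $u^\dagger G_{ij}(t)u'$ is the mean of $k$ independent centred terms, one for each column. Before centring, each term is a product of two sums of independent phases whose coefficient vectors have norm at most one. Such sums are sub-Gaussian, so the terms are sub-exponential, with absolute constants. Bernstein's inequality \cite{vershynin}, applied to real and imaginary parts, gives
\[
\Pr\big(\sqrt k\,|u^\dagger G_{ij}(t)u'|>a\big)\le4\exp\big(-c\min\{a^2,a\sqrt k\}\big).
\]
With $f(y)=\min\{y,\sqrt{ky}\}$, it follows that $\Pr(|Y_t|>y)\le8e^{-cf(y)}$. Since $f$ is increasing and $y\le f(y)+f(y)^2$, we obtain
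\begin{equation}\label{eq:moment}
E_0\big(|Y_t|^2e^{cf(|Y_t|)/2}\big)\le C_2 .
\end{equation}

\emph{Existence.} Note that $T\geq Hk$, and let $\theta=\frac c2\sqrt{k/T}\le c/(2\sqrt H)$. For $0\le y\le T$ we have $\theta y\le cf(y)/2$. Using $e^a\le1+a+a^2e^{|a|}$ and Eq.~\eqref{eq:moment},
\[
E_0\big(e^{\theta y_t}\mathbf 1_{|Y_t|\le T}\big)\le1+\theta\mu+\frac{\theta C_2}{T}+\theta^2C_2\le e^{\theta\mu+\theta\eta/8},
\]
provided $H$ is large in terms of $\eta$. To each test attach the non-negative quantity
\[
\Phi=e^{-\theta\eta T/4}\prod_t\Big(e^{\theta(y_t-\mu)}\mathbf 1_{|Y_t|\le T}\Big)+\sum_t\mathbf 1_{|Y_t|>T}.
\]
If the test fails then $\Phi\ge1$. On the other hand, independence over $t$ gives
\[
E_0(\Phi)\le e^{-c\eta\sqrt{kT}/16}+8Te^{-c\sqrt{kT}}.
\]
Here $\sqrt{kT}\ge m\sqrt H$ and $T<2Hm^2$. For $H$ large in terms of $\eta$, the expected sum of $\Phi$ over all tests is therefore below $1/2$. Some table thus passes every test.

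\emph{Construction.} We use the method of conditional expectations \cite{raghavan}, fixing one entry at a time so that the conditional expectation of this sum does not increase. By independence over $t$, we only need the conditional distribution of each $Y_t$. Now $Y_t$ is determined by two sums of the form $k\,u^\dagger X_i(t)X_j(t)^\dagger u'$, taken over $k$ independent columns. Each column involves at most $2m$ entries, which can be enumerated. The partial sums lie in $\ell^{-2}\mathbb Z[\mathrm i]$ and have modulus at most $km$, so they take $m^{O(1)}$ values. Their joint distribution is therefore found exactly by $k$ convolutions. Evaluating the exponentials to $m^{O(1)}$ digits keeps the accumulated error below $1/2$. The numbers of tests and of entries are both $2^{O(m)}$, which gives the time bound.
\end{proof}

Fix such a table with $\eta=\epsilon/4$ and with $T$ a power of two. Draw $t$ uniformly, and draw the phases independently. Stack $\phi_1X_1(t),\dots,\phi_sX_s(t)$ into an $sm\times k$ matrix $X$, and let $W_0=XX^\dagger$. The number of outcomes is a power of two, namely $DT\le64Hs^2m^2/k\le256Hn^2/k$.

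Let $v$ be a unit vector with blocks $v_1,\dots,v_s$. By Eq.~\eqref{eq:sidon}, the average of $(v^\dagger W_0v-1)^2$ over the phases is
\[
\sum_{i,j}(v_i^\dagger G_{ii}(t)v_i)(v_j^\dagger G_{jj}(t)v_j)+\sum_{i\ne j}(v_i^\dagger G_{ij}(t)v_j)(v_j^\dagger G_{ji}(t)v_i).
\]
Under $E_0$ this is the variance of the mean of $k$ independent copies of $|x^\dagger v|^2$, where $x$ has independent uniform entries in $\{\pm1,\pm\mathrm i\}$. That variance is $(1-\|v\|_4^4)/k\le1/k$. By Lemma~\ref{lem:table}, the average over $t$ of each term differs from its $E_0$ value by at most $\eta\|v_i\|^2\|v_j\|^2/k$. Hence
\begin{equation}\label{eq:mse}
E\big((v^\dagger W_0v-1)^2\big)\le\frac{1+2\eta}{k}.
\end{equation}

It remains to remove the bias. By Eq.~\eqref{eq:mse}, the matrix $M=E(W_0)$ satisfies $\|M-I\|\le\sqrt{3/k}$. We use the columns of $M^{-1/2}X$ as probes, so that $W=M^{-1/2}W_0M^{-1/2}$ and $E(W)=I$. Applying Eq.~\eqref{eq:mse} in the direction of $M^{-1/2}v$, and using Eq.~\eqref{eq:rankone}, gives
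\[
\Vrel\le\frac{1+\epsilon/2}{k\,(1-\sqrt{3/k})^2}\le\frac{1+\epsilon}{k}
\]
once $k$ is large in terms of $\epsilon$. Since $2^m\le2^kn$, the time bound also follows. \qed

\subsection{Analysis of the multiplier estimator}

Lastly we prove Theorem~\ref{thm:mult}. For one query the construction is known: it comes from the Sidon set $\{(\log x,x)\}$ \cite{ruzsa}, and such vectors occur in weighted 2-designs \cite{royscott,jasper}. We take these vectors in dimension $mk$ and trace out a factor of dimension $k$. Partial traces of designs are studied in Ref.~\cite{cggz}. The point here is that a symmetry reduces the number of outcomes by a factor of about $k^2$.

Suppose first that $q=mk+1$ is prime, with $m\ge n$ and $\gcd(m,k)=1$. Then $\F_q^*$ is the direct product of its subgroups $\Gamma_m$ and $\Gamma_k$ of orders $m$ and $k$. Label the coordinates by $n$ elements of $\Gamma_m$, and write $e(t)=e^{2\pi\mathrm it/q}$. Choose a character $\chi$ of $\Gamma_m$ and an element $\beta\in\Gamma_m$ at random, which gives $m^2$ outcomes. Average the queries at the $k$ probes
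\[
x_\zeta(\xi)=\chi(\xi)\,e(\beta\zeta\xi),\qquad\zeta\in\Gamma_k .
\]
The error of this estimate is
\[
\Delta(\chi,\beta)=\frac1k\sum_{\xi\ne\xi'}\ \sum_{\zeta\in\Gamma_k}A_{\xi\xi'}\,\chi(\xi'/\xi)\,e\big(\beta\zeta(\xi'-\xi)\big),
\]
which has mean zero over $\chi$.

The pair $(\xi'/\xi,\ \zeta(\xi'-\xi))$ determines $\zeta\xi$, and hence determines $\zeta$, $\xi$ and $\xi'$. If $\beta$ were uniform on all of $\F_q$, the terms of $\Delta$ would therefore be orthogonal, and its mean square would be $\frac1k\sum_{\xi\ne\xi'}|A_{\xi\xi'}|^2$. Excluding $\beta=0$ multiplies the mean square by at most $q/(q-1)$. Moreover $\Delta(\chi,\beta\zeta)=\Delta(\chi,\beta)$ for $\zeta\in\Gamma_k$, so restricting $\beta$ from $\F_q^*$ to $\Gamma_m$ changes nothing. Thus
\begin{equation}\label{eq:multvar}
V(A)\le\frac{q}{q-1}\cdot\frac1k\sum_{i\ne j}|A_{ij}|^2 .
\end{equation}

For general parameters, fix $\epsilon\in(0,1/2)$ and let $n$ be large. We look for an integer $k'\in[(1-\epsilon)k,k]$ and a prime $q=mk'+1$ in $J=(nk,(1+\epsilon)nk]$ with $\gcd(m,k')=1$. Then $n\le m\le\frac{1+\epsilon}{1-\epsilon}n$, and Eq.~\eqref{eq:multvar} applies with $k'$ queries.

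We use two standard theorems \cite{davenport} on the error $\mathcal E(y;r,a)=\pi(y;r,a)-\operatorname{li}(y)/\varphi(r)$ in counting primes up to $y$ in a class $a$ coprime to $r$. Fix any $B>0$. The Siegel--Walfisz theorem gives $\mathcal E(y;r,a)=O(y/\log^By)$ uniformly for $r\le\log^6y$. The Bombieri--Vinogradov theorem gives $\sum_{r\le y^{0.4}}\max_a|\mathcal E(y;r,a)|=O(y/\log^By)$.

If $k\le\log^3n$, take $k'=k$. The first theorem supplies a prime $q\in J$ with $q\equiv1+k\pmod{k^2}$, and then $m\equiv1\pmod k$.

If $\log^3n<k\le2\sqrt n$, let $k'$ range over the primes in $[(1-\epsilon)k,k]$. By the second theorem and the prime number theorem, there are $\Omega_\epsilon(nk/\log^2n)$ pairs $(k',q)$ with $q\in J$ prime and $k'\mid q-1$. At most $k\cdot2nk/(k/2)^2=8n<8nk/\log^3n$ of them have $k'^2\mid q-1$. Any other pair has $\gcd(m,k')=1$.

If $k>2\sqrt n$, we modify the construction. Choose a prime $p\in[(1-\epsilon)k,k]$. As $p^2>n$, we can pick distinct vectors $u_1,\dots,u_n$ from a complete set of MUBs in $\C^p$, so that $|u_i^\dagger u_j|^2\le1/p$ for $i\neq j$. Let $x$ be the random probe of the one-query construction, and set $W_{ij}=x_i\overline{x_j}\,u_i^\dagger u_j$. Then $W$ has rank at most $p$. Also $\Tr(WA)=x^\dagger A'x$, where $A'_{ij}=A_{ij}\,u_j^\dagger u_i$ has the same diagonal as $A$. So the estimator is unbiased, and Eq.~\eqref{eq:multvar} for one query gives $V(A)\le\frac q{q-1}\cdot\frac1p\sum_{i\ne j}|A_{ij}|^2$.

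In each case the parameters can be found by direct search in polynomial time. Letting $\epsilon$ tend to zero slowly with $n$ completes the proof. \qed

\section{Numerical Examples}\label{sec:num}

The following values are computed from the formulas above, without simulation.

The smallest batched case is $n=4$, $k=2$. One MUBs sample has $20$ outcomes and $\Vrel=3/5$. Two independent samples have $400$ outcomes and $\Vrel=3/10$. One batch has $10$ outcomes and $\Vrel=1/5$. Here Lemma~\ref{lem:key} reduces to a familiar fact: in a pure state of two qubits, the squared expectations of five anticommuting Pauli observables sum to one.

For $n=2^{20}$ and $k=2^{10}$, the batched estimator with $b=n$ has relative standard deviation below $1/32$ on every positive semi-definite matrix, and uses $30$ coin flips in total. A single MUBs sample uses slightly more than $40$ bits. Independent samples need about $41{,}000$ bits to match the batch, pairwise independent samples need about $80$, and any Grassmannian 2-design needs at least $40$. By Theorem~\ref{thm:lower}, no estimator with $2^{10}$ queries reaches this accuracy with $29$ coin flips.

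For $n=1000$ and $k=9$, the prime $q=9001$ gives a multiplier estimator with $10^6$ outcomes and variance at most $\frac{9001}{81000}\sum_{i\ne j}|A_{ij}|^2$. A single MUBs sample, after padding to dimension $1009$, has $1{,}019{,}090$ outcomes and a value of $\VF$ about nine times as large.

\end{document}
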